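# Optimal convergence rates for autonomous search at fixed altitude in an unknown environment

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence guarantee stated by Tan, Yang, Chen and Li for multi-step dual control bounds the limiting expected distance to an airborne source by a positive constant. This paper determines how far any controller, randomised or not, can improve on such a guarantee. The agent flies at fixed altitude with continuous inputs, and distance is measured horizontally. The wind is nonzero, the diffusivity is known, and the sensor noise is Gaussian with constant variance. The prior density is bounded above and below on a compact set.

The best rate for the expected distance is $\kappa t^{-1/3}$, and we find the exact constant $\kappa$. The best almost sure rate has order $(\log\log t/t)^{1/(2m+2)}$, where $m\in\{1,2,3\}$ depends on which environmental parameters are unknown. In particular, an unknown wind direction lowers the exponent from $1/4$ to $1/8$. The two optima are incompatible: a controller with expected distance $O(t^{-1/3})$ converges to the source with probability zero. We also determine the frontier between the two exponents.

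## 1 Introduction

A mobile sensor sent to find a gas leak has to estimate where the source is and also go there. For an aerial vehicle these tasks conflict. A sensor that stays in one place learns only a level curve on which the source lies [4]. The vehicle must therefore keep leaving the point that it is supposed to approach.

Informative path planning, such as infotaxis [5], chooses moves for the information they bring. Dual control for exploration and exploitation (DCEE) [2] puts distance and uncertainty into one cost. Tan, Yang, Chen and Li [1] add a multi-step horizon and terminal ingredients (MS-DCEE). Their Theorem 9 states a positive upper bound on the limiting expected distance, and a bounded limiting error is also obtained in [3]. These results give no lower bound against which a search algorithm can be measured.

Related limits are known in other adaptive problems. Control without probing can converge to a wrong action [6], and even optimal discounted decisions can leave a linear response unlearned with probability one [7]. When probing has a quadratic cost, the cumulative loss typically has order $T^{1/2}$ [8, 9]. When the loss is linear in the estimation error and information must be bought separately, the typical order is $T^{2/3}$ [10]. The exponent $1/3$ below comes from this familiar balance. Those works do not give its constant for a plume, the almost sure rates, or the relation between the two.

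This paper gives matching lower and upper bounds for the fixed-altitude geometry simulated in [1], under Assumptions 1 and 2 below.

- Theorem 5 gives the exact asymptotic constant for the criterion of [1].
- Theorem 7 gives the optimal almost sure order for all sixteen choices of unknowns among release rate, wind speed, wind direction and particle lifetime. The slow rates arise because a change of environment can imitate a displacement of the source to high order.
- Theorem 8 gives the trade-off between convergence in mean and almost sure convergence.

The proofs borrow several classical ideas. The constant is an optimal design value in the sense of Elfving [11]. Its lower bound uses local Gaussian approximation in the manner of Hájek and Le Cam [12]. Shrinking probes go back to Kiefer and Wolfowitz [13]. Iterated-logarithm lower bounds go back to Farrell [14], and summing changes of measure over disjoint time scales is used in [15].

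*Notation:* $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line. In the lower bounds they do not depend on the controller unless this is stated. Minimisers are chosen measurably.

## 2 Problem formulation and motivation

### 2.1 Autonomous search at fixed altitude

The agent flies at height $h>0$ above a source at the ground position $p\in\mathbb R^2$. Its horizontal position and its readings satisfy
$$x_{t+1}=x_t+u_t,\qquad z_t=M_\theta(x_t)+v_t,\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U,$$
where the $v_t$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$. Put $\xi=x-p$ and $r=(|\xi|^2+h^2)^{1/2}$. The plume is $M_\theta=e^{F_\theta}$, where
$$F_\theta(x)=A-\log r-\lambda r+w\cdot\xi, \tag{1}$$
$$A=\log\frac{q}{4\pi D},\qquad w=-\frac{u_{\rm w}}{2D}(\cos\phi,\sin\phi),\qquad \lambda=\Big(|w|^2+\frac1{D\tau}\Big)^{1/2}.$$
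Here $q$ is the release rate, $u_{\rm w}$ and $\phi$ are the wind speed and direction, $D$ is the diffusivity, and $\tau$ is the particle lifetime. This is equation (3) of [1] with the diffusivity in both advection factors, as in [5]. The printed formula in [1] has the lifetime in one of these factors, which we read as a misprint.

Let $\mathcal I\subseteq\{q,u_{\rm w},\phi,\tau\}$ be the set of unknown environmental parameters. The vector $\theta\in\mathbb R^d$ consists of $p$ and these parameters.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^2$ is compact and convex. The set $\mathcal U$ contains a disc centred at the origin.

**Assumption 2.** The quantities $q,u_{\rm w},\tau,D$ are positive, and $D$ and $h$ are known. The parameter $\theta$ lies in a compact box $\Theta$ with nonempty interior. Its position factor $\mathcal O$ lies in the interior of $\mathcal X$, and its range of directions has length less than $2\pi$. The prior $\mu$ has a density bounded between two positive constants on $\Theta$.

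A *controller* chooses $u_t$ from $z_0,\dots,z_t$ and a private random seed, subject to the constraints. We write $\mathbb P_\theta$ for the law given $\theta$, and $\mathbb P$ for the joint law with $\theta\sim\mu$. Define
$$R_t=|x_t-p|,\qquad e_t=\mathbb E R_t .$$
If $\hat p_t$ is drawn from the posterior, then $\mathbb E|x_t-\hat p_t|=e_t$. Thus $e_t$ is the criterion of [1, Theorem 9], taken horizontally and averaged over the data.

### 2.2 What cannot be learned above the source

Let $\chi(r)=\lambda/r+1/r^2$, so that $\chi'<0$. Then
$$\nabla_xF_\theta=w-\chi(r)\xi,\qquad \nabla_x^2F_\theta=-\chi(r)I-\chi'(r)\,\xi\xi^T/r. \tag{2}$$
A variation $\dot\theta$ of the parameter changes $F_\theta$ at the rate
$$\dot A-w\cdot\dot p-\dot\lambda r+(\dot w+\chi(r)\dot p)\cdot\xi.$$
The Taylor terms of this function in $\xi$, of degrees $0,1,2,3$, are
$$\dot A-w\cdot\dot p-h\dot\lambda,\qquad (\dot w+\chi(h)\dot p)\cdot\xi,\qquad -\frac{\dot\lambda|\xi|^2}{2h},\qquad \frac{\chi'(h)}{2h}|\xi|^2\,\dot p\cdot\xi. \tag{3}$$

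A crosswind displacement of the source leaves the first term equal to zero. If the wind is turned at the same time, the first three terms can vanish together. The general situation is described by the following integer.

| Unknown environment | $m$ |
|---|---|
| $\mathcal I\subseteq\{q,\tau\}$, or $\mathcal I=\{u_{\rm w}\}$ | 1 |
| $\mathcal I=\{u_{\rm w},q\}$, or $\mathcal I=\{u_{\rm w},\tau\}$ | 2 |
| $\phi\in\mathcal I$, or $\mathcal I=\{u_{\rm w},q,\tau\}$ | 3 |

Put $m'=m$, except that $m'=2$ when $\mathcal I=\{q,\tau\}$.

**Lemma 3.** Under Assumptions 1 and 2 the following hold.

(i) There is a smooth vector field $V$ near $\Theta$, whose position part is a unit vector, such that $|V(\theta)\cdot\nabla_\theta M_\theta(x)|\le C|x-p|^m$ for $x\in\mathcal X$.

(ii) If the terms of degree at most $m'$ in (3) vanish, then $\dot\theta=0$.

(iii) If $F_\theta$ and $F_{\theta'}$ have the same derivatives of orders $0,1,2$ at the source of $\theta$, then $\theta=\theta'$.

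(iv) There is a finite set $Y\subset\mathcal X$ such that, for all $\theta,\theta'\in\Theta$ and $\dot\theta\in\mathbb R^d$,
$$\max_{y\in Y}|M_\theta(y)-M_{\theta'}(y)|\ge c|\theta-\theta'|,\qquad \max_{y\in Y}|\dot\theta\cdot\nabla_\theta M_\theta(y)|\ge c|\dot\theta|.$$

Proof. See Appendix A.

## 3 Dual control with randomly timed probing tours

Both controllers work in epochs. In epoch $n$ the agent has an estimate $\theta_n\in\Theta$ with position $y_n$. It travels straight to $y_n$ as quickly as it can and waits there, except for one *tour*. On the tour it takes prescribed numbers of readings at finitely many points and then returns.

The tour begins at a time chosen uniformly among those that let it finish within the epoch. By Assumption 1, travel takes a bounded number of steps per epoch. The first epoch has a large index and an arbitrary estimate.

### 3.1 Tours of fixed size

Let $S_\theta(x)=\sigma^{-1}\nabla_\theta M_\theta(x)$. Since $w\ne0$, we have $S_\theta(p)\neq0$. Waiting above the source gives no first-order information in the directions
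$$H_\theta=S_\theta(p)^\perp .$$

A *design* is a finitely supported measure $\nu$ on $\mathcal X$. Its cost and its information form are
$$c_\theta(\nu)=\int|x-p|\,d\nu,\qquad J_\theta(\nu)=\int S_\theta S_\theta^T\,d\nu\ \text{ restricted to }H_\theta .$$
For a positive definite form $J$ on $H_\theta$, let $Z$ be the centred Gaussian vector in $H_\theta$ with precision $J$. Let $\Phi(J)$ be the expected length of its position part. By Jensen's inequality, $\Phi$ decreases as $J$ increases. Define
$$b(\theta)=\inf_{\nu:\,J_\theta(\nu)\succ0}c_\theta(\nu)^{1/2}\,\Phi(J_\theta(\nu)),\qquad \kappa=\int_\Theta\Big(\frac{9\,b(\theta)^2}{2}\Big)^{1/3}\mu(d\theta). \tag{4}$$

Let $\nu_0$ be the counting measure on $Y$. Lemma 3(iv) gives $J_\theta(\nu_0)\succeq cI$, so $b$ is bounded. We also have
$$|S_\theta(x)\cdot\dot\theta|\le C|x-p|\,|\dot\theta|\qquad(\dot\theta\in H_\theta), \tag{5}$$
and hence $J_\theta(\nu)\preceq Cc_\theta(\nu)I$. As $H_\theta$ contains the crosswind displacement, $b$ is bounded away from zero. Thus $0<\kappa<\infty$.

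Put $\Lambda_\theta(\nu)=\frac23c_\theta(\nu)+\Phi(J_\theta(\nu))$. For $b>0$,
$$\min_{\gamma>0}\big(\tfrac23\gamma+b\gamma^{-1/2}\big)=(9b^2/2)^{1/3}. \tag{6}$$
Rescaling designs therefore shows that the integrand in (4) equals $\inf_\nu\Lambda_\theta(\nu)$.

This infimum may be restricted to designs that charge every point of $Y$. For such designs $\Lambda_\theta(\nu)$ is continuous in $\theta$, so countably many of them give the same infimum. Fix $\eta>0$. Monotone convergence and uniform continuity give a choice $\theta\mapsto\nu_\theta$, constant on each of finitely many sub-boxes, with
$$\int\Lambda_\theta(\nu_\theta)\,\mu(d\theta)<\kappa+\eta. \tag{7}$$
After adding small masses, all these designs have the same support $Y'\supseteq Y$.

**Controller A.** Epoch $n$ is $[t_n,t_{n+1})$, where $t_n=\lceil(1+\eta)^n\rceil$. The tour takes
$$\big\lceil\nu_{\theta_n}(\{y\})\,(t_{n+1}^{2/3}-t_n^{2/3})\big\rceil$$
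readings at each $y\in Y'$. The estimate $\theta_{n+1}$ is the least squares fit over $\Theta$ to all such tour readings so far, together with the readings taken while waiting at $y_n$ in epoch $n$.

### 3.2 Shrinking tours

Let $\mathcal G=\{0,1,2,3\}^2$. The next lemma says how well a small grid locates the source.

**Lemma 4.** There are $c_0\in(0,1)$ and $C_0$ with the following property. Let $\theta,\theta'\in\Theta$ have positions $p,p'$, and let $y\in\mathcal O$. Suppose that $0<\rho\le c_0$, that $\varepsilon\le c_0\rho^{\max(m,2)}$, and that $\delta:=\min(|y-p|,|y-p'|)\le c_0$. If $|M_\theta-M_{\theta'}|\le\varepsilon$ on $y+\rho\mathcal G$, then
$$|p-p'|\le C_0\varepsilon\rho^{-m}+\delta/4.$$

Proof. See Appendix B.

**Controller B.** Epoch $n$ is $[2^n,2^{n+1})$ and is either global or local. The tour takes $L_n\le c_12^n$ readings at each point of $Y$ in a global epoch, and at each point of $y_n+\rho_n\mathcal G$ in a local epoch. The constant $c_1$ is small enough that the tour fills at most a quarter of the epoch.

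The estimate $\theta_{n+1}$ minimises over $\Theta$ the largest difference between the model and the averaged readings of this tour. Epoch $n+1$ is global exactly when epoch $n$ is local and $|y_{n+1}-y_n|>c_0$. The sequences $L_n$ and $\rho_n$ are chosen in Appendices E and F.

## 4 Optimal rates of convergence

Assumptions 1 and 2 hold throughout this section.

### 4.1 Expected distance

**Theorem 5.** With $\kappa$ as in (4),
$$\inf_{\text{controllers}}\ \limsup_{t\to\infty}\ t^{1/3}\,\mathbb E|x_t-p|=\kappa .$$
Controller A approaches the infimum as $\eta\to0$.

Proof. See Appendix C.

The limit in the guarantee of [1] can thus be made zero. However, no guarantee valid at all large times can improve on $\kappa t^{-1/3}$, whatever horizon, cost or estimator is used.

### 4.2 Almost sure convergence

The remaining lower bounds move the source while keeping the agent's record fixed. Let $\Psi_\varepsilon$ be the flow of $V$. For small $\varepsilon>0$ it moves the source by a distance between $\varepsilon/2$ and $\varepsilon$.

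Let $\mathcal A$ be an event determined by $\theta$, the seed and $z_0,\dots,z_{t-1}$. Define $\Psi_\varepsilon\mathcal A$ by replacing $\theta$ with $\Psi_\varepsilon\theta$ and leaving the seed and readings unchanged. The positions $x_0,\dots,x_t$ are then unchanged as well.

**Lemma 6.** If $\varepsilon$ is small and $\varepsilon^2\sum_{s<t}(R_s+\varepsilon)^{2m}\le K$ on $\mathcal A$, then
$$\mathbb P(\Psi_\varepsilon\mathcal A)\ge c\,e^{-CK}\,(\mathbb P(\mathcal A)-C\varepsilon)_+^2 .$$

Proof. See Appendix D.

**Theorem 7.** Let $g(t)=(\log\log t/t)^{1/(2m+2)}$. There are constants $0<c_*\le C_*<\infty$ such that:

(i) every controller satisfies $\limsup_t R_t/g(t)\ge c_*$, $\mathbb P$-almost surely;

(ii) a version of Controller B satisfies $\limsup_t R_t/g(t)\le C_*$, $\mathbb P_\theta$-almost surely, for every $\theta\in\Theta$.

Proof. See Appendix E.

An unknown environment affects only the constant in Theorem 5. In Theorem 7 it decides whether the exponent is $1/4$, $1/6$ or $1/8$.

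### 4.3 The trade-off between the two guarantees

Fix $1\le\ell\le2$. Call a pair $\alpha,\beta\ge0$ *attainable* if a single controller satisfies both $(\mathbb ER_t^\ell)^{1/\ell}=O(t^{-\alpha})$ and $R_t=O(t^{-\beta})$ almost surely.

**Theorem 8.** Every attainable pair satisfies
$$(2m+2)\beta<1,\qquad (\ell+2)\alpha+(2m-\ell)\beta\le1. \tag{8}$$
Every pair for which both inequalities are strict is attainable.

Moreover, suppose that (8) holds with equality in the second relation. If $L>0$ and a controller satisfies $\mathbb P(\limsup_t t^\beta R_t\le L)\ge P_0>0$, then
$$\limsup_{t\to\infty}t^\alpha(\mathbb ER_t^\ell)^{1/\ell}\ge c(P_0)\,L^{-(2m-\ell)/(\ell+2)}, \tag{9}$$
where $c(P_0)>0$ depends on neither $L$ nor the controller.

Proof. See Appendix F.

Taking $\beta=0$ and letting $L\downarrow0$ in (9) gives the following consequence.

**Corollary 9.** If $\mathbb E|x_t-p|=O(t^{-1/3})$, then $\mathbb P(x_t\to p)=0$. When $m\ge2$, the same conclusion follows from $\mathbb E|x_t-p|^2=O(t^{-1/2})$.

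## 5 Examples

### 5.1 Known environment

If $\mathcal I$ is empty, then $H_\theta$ is the crosswind line and $\Phi(J)=(2/(\pi J))^{1/2}$. Writing $\partial_\perp$ for the crosswind derivative, (4) becomes
$$\kappa=\int\Big(\frac{9\sigma^2}{\pi G(p)}\Big)^{1/3}\mu(dp),\qquad G(p)=\sup_{x\in\mathcal X\setminus\{p\}}\frac{(\partial_\perp M_p(x))^2}{|x-p|}.$$
The ratio defining $G$ tends to zero as $x\to p$. The best probing point therefore stays at a positive distance from the source, however accurate the estimate becomes.

### 5.2 The price of a terminal constraint

MS-DCEE requires $x_{t+N}-\bar p_{t+N}\in\mathcal T$ for an input sequence chosen at time $t$, where $\bar p_t$ is the posterior mean. Suppose this holds almost surely, or in the mean, under exact Bayesian prediction. Let $\mathcal U$ and $\mathcal T$ lie in centred discs of radii $u_{\max}$ and $r_{\mathcal T}$. Since the posterior mean is a martingale,
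$$|x_t-\bar p_t|\le L:=Nu_{\max}+r_{\mathcal T}.$$

If $e_t\to0$, then $\mathbb E|\bar p_t-p|^2\le\mathbb ER_t^2\to0$. Martingale convergence gives $\bar p_t\to p$, and so $\limsup R_t\le L$ almost surely. By (9), every controller with this constraint satisfies
$$\limsup_{t\to\infty} t^{1/3}e_t\ge c\,(Nu_{\max}+r_{\mathcal T})^{-(2m-1)/3}.$$
For small $L$, this lower bound grows as $L^{-1/3}$ in a known wind and as $L^{-5/3}$ when the wind direction is unknown.

## 6 Conclusion

For fixed-altitude search under Assumptions 1 and 2, we have found the optimal constant for the expected distance, the optimal almost sure order, and the frontier between the two exponents. The criterion of [1] is optimised only by agents that make excursions of non-vanishing size forever. The sharp constants for the mean-square and almost sure criteria are not determined here. The signal-dependent noise and the finite action set used in the simulations of [1] are also outside our assumptions.

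## Appendix

### A Proof of Lemma 3

Put $W=|w|$ and $\chi_0=\chi(h)$. The map $(q,u_{\rm w},\phi,\tau)\mapsto(A,w,\lambda)$ is injective and has invertible derivative.

*Parts (i) and (ii).* For (i), Taylor's theorem reduces the task to finding a smooth variation with $|\dot p|=1$ that cancels the terms of degree less than $m$ in (3).

If $\phi\in\mathcal I$, take a unit vector $\dot p\perp w$ and turn the wind so that $\dot w=-\chi_0\dot p$. Then $\dot A=\dot\lambda=0$, and the first three terms vanish.

Now let $\phi$ be known. A crosswind displacement cancels the term of degree zero, which proves (i) when $m=1$. Suppose that the terms of degrees zero and one vanish and $\dot p\ne0$. Then $u_{\rm w}\in\mathcal I$, and after rescaling these conditions read
$$\dot p=w/W,\qquad \dot W=-\chi_0,\qquad \dot A-h\dot\lambda=W. \tag{10}$$
If $q$ is known, then $\dot A=0$. If $\tau$ is known, then $\dot\lambda=-W\chi_0/\lambda$. There are four cases.

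- For $\mathcal I=\{u_{\rm w}\}$, (10) requires $h\chi_0=\lambda$. This is false, since $h\chi_0=\lambda+1/h$.
- For $\mathcal I=\{u_{\rm w},q\}$, (10) has a unique solution, with $\dot\lambda=-W\chi_0/\lambda\neq0$.
- For $\mathcal I=\{u_{\rm w},\tau\}$, it has a unique solution, with $\dot\lambda=-W/h\ne0$.
- For $\mathcal I=\{u_{\rm w},q,\tau\}$, it has the solution $\dot\lambda=0$, $\dot A=W$.

This proves (i). Together with the cubic term in (3), it also shows that $\dot p=0$ whenever all terms of degree at most $m$ vanish. In that case $\dot w=0$ and $\dot A=h\dot\lambda$. If $m'\ge2$, the quadratic term gives $\dot\lambda=0$. If $m'=1$, one of $q,\tau$ is known, so one of $\dot A,\dot\lambda$ is zero. This proves (ii).

*Part (iii).* By (2), the Hessian of $F_\theta$ is a multiple of the identity only at its source. The two sources therefore coincide. The Hessian, gradient and value there determine $\lambda$, $w$ and $A$ in turn.

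*Part (iv).* Consider the compact set of triples $(\theta,\theta',\dot\theta)$ with $|\dot\theta|=1$ and $\theta'-\theta\in[0,\infty)\dot\theta$. For each triple, the function
$$x\mapsto\int_0^1\dot\theta\cdot\nabla_\theta M_{\theta+s(\theta'-\theta)}(x)\,ds$$
is nonzero somewhere on $\mathcal X$. This follows from (iii) if $\theta\ne\theta'$ and from (ii) otherwise. A finite subcover gives $Y$ and $c$. ∎

### B Proof of Lemma 4

Take $c_0$ small enough that the grid lies in $\mathcal X$. By symmetry, assume $\delta=|y-p|$. Put $F=F_\theta-F_{\theta'}$ and $\Delta=|\theta-\theta'|$.

Since $M$ is bounded below, $|F|\le C\varepsilon$ on the grid. The fourth derivatives of $F$ are at most $C\Delta$. A cubic polynomial is determined by its values on $\mathcal G$, so Taylor's theorem gives
$$|\nabla^jF(y)|\le C(\varepsilon\rho^{-j}+\rho^{4-j}\Delta),\qquad 0\le j\le3. \tag{11}$$
For $j\le2$ this is at most $Cc_0$. By compactness and Lemma 3(iii), $\Delta$ tends to zero uniformly as $c_0\to0$.

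Now linearise in the parameter and use Lemma 3(ii), which holds uniformly by compactness. This gives
$$c\Delta\le\max_{j\le m'}|\nabla^jF(y)|+C(\delta+\Delta)\Delta .$$
For small $c_0$, (11) then yields $\Delta\le C\varepsilon\rho^{-m'}$. This proves the lemma unless $\mathcal I=\{q,\tau\}$.

In that case the wind is known. By (2),
$$\nabla F(y)=\chi_2\,(y-p')-\chi_1\,(y-p),$$
where $\chi_1,\chi_2\ge c$ and $|\chi_1-\chi_2|\le C\Delta$. Hence $|p-p'|\le C(\varepsilon/\rho+\rho^3\Delta+\Delta\delta)$. Since $\Delta\le C\varepsilon\rho^{-2}\le Cc_0$, the claim follows for small $c_0$. ∎

### C Proof of Theorem 5

Steps 1–3 prove the lower bound, and Steps 4–5 analyse Controller A.

*Step 1: separating probing from estimation.* We may assume that $t^{1/3}e_t$ is bounded. Call a time $s\ge1$ *far* if $R_s>s^{-1/4}$. Put
$$f_s=\mathbb E[R_s;\ s\text{ far}],\qquad \Gamma_t=t^{-2/3}\sum_{s<t,\ s\text{ far}}R_s,\qquad\gamma_t=\mathbb E\Gamma_t .$$
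The sequences $\gamma_t$ and $t^{1/3}f_t$ are bounded, and $\mathbb P(t\text{ far})=O(t^{-1/12})$.

Let $B=(\int b^{2/3}d\mu)^{3/2}$. We claim that, for every $\eta>0$ and all large $t$,
$$t^{1/3}(e_t-f_t)\ge B(\gamma_t+\eta)^{-1/2}-\eta. \tag{12}$$

To see that this suffices, note that
$$t(\gamma_{t+1}-\gamma_t)=t^{1/3}f_t-\tfrac23\gamma_t+o(1).$$
The left side has a nonnegative upper limit, because $\gamma_t\ge0$ and $\sum 1/t=\infty$. Along a subsequence, (12) and (6) therefore give
$$t^{1/3}e_t\ge\tfrac23(\gamma_t+\eta)+B(\gamma_t+\eta)^{-1/2}-2\eta\ge(9B^2/2)^{1/3}-2\eta=\kappa-2\eta .$$

*Step 2: a linear experiment.* Choose a multiple $\nu_1$ of $\nu_0$ and a number $\varsigma>0$ such that, for all $\theta$,
$$c_\theta(\nu_1)\le\eta/2,\qquad J_\theta(\nu_1)\succeq2\varsigma I.$$

Define a law $\mathbb Q_t$ as follows. Draw $\vartheta\sim\mu$ and an independent standard normal vector $Z_0\in\mathbb R^d$. Let $Z$ be the orthogonal projection of $\varsigma^{-1/2}Z_0$ onto $H_\vartheta$, and put $\theta=\vartheta+t^{-1/3}Z$. Run the controller on the readings
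$$z_s=M_\vartheta(x_s)+\sigma t^{-1/3}S_\vartheta(x_s)\cdot Z+v_s,\qquad s<t .$$
The distances $R_s$ are still measured from the source of $\theta$.

The laws of $(\theta,x_0,\dots,x_t)$ under $\mathbb Q_t$ and $\mathbb P$ differ by $o(1)$ in total variation. To check this, fix $Z_0$. The map $\vartheta\mapsto\theta$ tends to the identity in $C^1$. Since $\mu$ has a density, its image under this map tends to $\mu$ in total variation.

For fixed $Z_0$, the linearised and true mean readings also differ by $O(t^{-2/3})$, uniformly in $x$ and $\vartheta$. The relative entropy over $t$ readings is therefore $O(t^{-1/3})$. Pinsker's inequality and dominated convergence in $Z_0$ prove the assertion.

*Step 3: proof of (12).* Under $\mathbb Q_t$, condition on $\vartheta$, the seed and the readings. Then $x_t$ is fixed, and $Z$ is exactly Gaussian on $H_\vartheta$ with precision
$$\hat J=\varsigma I+J_\vartheta\Big(t^{-2/3}\sum_{s<t}\delta_{x_s}\Big).$$
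Anderson's inequality [16] states that translating a centred Gaussian vector cannot increase its probability of lying in a symmetric convex set. Since $\hat J\succeq\varsigma I$, it follows for every $K>0$ that
$$\mathbb E_{\mathbb Q_t}\min(t^{1/3}R_t,K)\ge\mathbb E_{\mathbb Q_t}\Phi(\hat J)-\frac d{\varsigma K}. \tag{13}$$

Let $\mathcal E=\{|Z|\le K,\ \Gamma_t\le K\}$. On $\mathcal E$, (5) bounds the contribution to $\hat J$ of the times that are not far by
$$Ct^{-2/3}\Big(1+\sum_{1\le s<t}(s^{-1/4}+Kt^{-1/3})^2\Big)=o(1).$$
The far times, each with mass $t^{-2/3}$, form a design $\nu$ with $c_\vartheta(\nu)\le(1+Kt^{-1/12})\Gamma_t$. For large $t$ we thus have, on $\mathcal E$,
$$\hat J\preceq J_\vartheta(\nu+\nu_1),\qquad \Phi(\hat J)\ge b(\vartheta)(\Gamma_t+\eta)^{-1/2}.$$
Hölder's inequality gives
$$\mathbb E_{\mathbb Q_t}\Phi(\hat J)\ge\big(\mathbb E_{\mathbb Q_t}[b(\vartheta)^{2/3};\mathcal E]\big)^{3/2}\big(\mathbb E_{\mathbb Q_t}\min(\Gamma_t,K)+\eta\big)^{-1/2}. \tag{14}$$

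Step 2 allows bounded expectations to be transferred to $\mathbb P$. It gives $\mathbb E_{\mathbb Q_t}\min(\Gamma_t,K)\le\gamma_t+o(1)$ and $\mathbb Q_t(\mathcal E^c)\le C/K+o(1)$, where $C$ may depend on $\eta$ and the controller. Finally,
$$t^{1/3}(e_t-f_t)\ge\mathbb E\min(t^{1/3}R_t,K)-K\,\mathbb P(t\text{ far}).$$
Combine this with (13) and (14), and recall that $b$ is bounded. Taking $K$ large and then $t$ large proves (12).

*Step 4: the estimates of Controller A.* Fix $\theta$ and write $t=t_n$. Constants may now depend on $\eta$.

For $y\in Y'$, let $N_y$ be the number of readings at $y$ used to compute $\theta_n$, and let $\bar v_y$ be their mean noise. Give the index $0$ to the waiting readings at $y_{n-1}$. With deterministic constants, $N_y\asymp t^{2/3}$ for $y\in Y'$ and $N_0\asymp t$.

The role of each reading is decided before it is taken. The noises at the points of $Y'$ therefore form independent i.i.d. sequences, and $\sqrt{N_0}\,\bar v_0\sim N(0,\sigma^2)$. With sums including the index $0$, the least squares property gives
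$$\sum_yN_y\big(M_{\theta_n}(y)-M_\theta(y)\big)^2\le4\sum_yN_y\bar v_y^2 .$$
The right side has bounded expectation by Doob's maximal inequality. Lemma 3(iv) yields, uniformly in $\theta$,
$$\mathbb E_\theta|\theta_n-\theta|^2\le Ct^{-2/3}. \tag{15}$$
These bounds are summable in $n$, so $\theta_n\to\theta$ almost surely.

Let $\theta$ be interior to one of the sub-boxes, as almost every $\theta$ is. Then $t^{-2/3}N_y\to\nu_\theta(\{y\})$ for $y\in Y'$. Kolmogorov's maximal inequality allows these random counts to be replaced by deterministic ones. Hence the variables $\sqrt{N_y}\,\bar v_y/\sigma$, $y\in Y'$, converge jointly to independent standard normal variables.

Put $S_y=S_{\theta_n}(y)$ and $B_n=\sum_yN_yS_yS_y^T$, again including the index $0$. For large $n$ the estimate is interior, and the normal equations give
$$\theta_n-\theta=B_n^{-1}\sum_yN_yS_y\big(\bar v_y/\sigma+O(|\theta_n-\theta|^2)\big).$$
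Let $\tilde J=\int S_\theta S_\theta^Td\nu_\theta$, which is positive definite on $\mathbb R^d$, and let $S_*=S_\theta(p)$. We have $S_0\to S_*\neq0$ and $N_0/t^{2/3}\to\infty$. The Sherman–Morrison formula gives $B_n^{-1}N_0S_0=O(1)$ and
$$t^{2/3}B_n^{-1}\to\Sigma:=\tilde J^{-1}-\frac{\tilde J^{-1}S_*S_*^T\tilde J^{-1}}{S_*^T\tilde J^{-1}S_*}.$$
This is the covariance of the Gaussian vector on $H_\theta$ with precision $J_\theta(\nu_\theta)$, and $\Sigma\tilde J\Sigma=\Sigma$.

The waiting noise contributes $O_P(t^{-1/2})$ to $\theta_n-\theta$, and the remainders contribute $O_P(t^{-2/3})$. Thus $t^{1/3}(\theta_n-\theta)$ converges in law to $N(0,\Sigma)$. Uniform integrability follows from (15), so
$$t_n^{1/3}\,\mathbb E_\theta|y_n-p|\to\Phi(J_\theta(\nu_\theta)).$$

*Step 5: the position of the agent.* By (15), the move from $y_{n-1}$ to $y_n$ needs more than one step with probability $O(t_n^{-2/3})$. A given time in epoch $n$ is a travel step of the tour with probability $O(1/t_n)$. Given $\theta_n$, it is a tour reading at $y$ with probability at most
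$$(\tfrac23+o(1))\,\nu_{\theta_n}(\{y\})\,t_n^{-1/3}.$$
Consequently, for almost every $\theta$,
$$\limsup_{t\to\infty} t^{1/3}\mathbb E_\theta R_t\le(1+\eta)^{1/3}\Lambda_\theta(\nu_\theta).$$
The same estimates bound $t^{1/3}\mathbb E_\theta R_t$ uniformly in $\theta$. Fatou's lemma and (7) give $\limsup t^{1/3}e_t\le(1+\eta)^{1/3}(\kappa+\eta)$. ∎

### D Proof of Lemma 6

Discard those $\theta$ for which $\theta'=\Psi_\varepsilon\theta$ lies outside $\Theta$. They have prior mass at most $C\varepsilon$.

Put $\Delta_s=(M_\theta(x_s)-M_{\theta'}(x_s))/\sigma$. Integrating Lemma 3(i) along the flow gives $|\Delta_s|\le C\varepsilon(R_s+\varepsilon)^m$, with $R_s$ measured from the source of $\theta$. Thus $\sum_{s<t}\Delta_s^2\le CK$ on the section $\mathcal A_\theta$ of $\mathcal A$.

Under $\mathbb P_{\theta'}$, the squared likelihood ratio of the first $t$ readings is
$$\Big(\frac{d\mathbb P_\theta}{d\mathbb P_{\theta'}}\Big)^2=\exp\Big(2\sum_{s<t}\Delta_s\frac{v_s}\sigma-2\sum_{s<t}\Delta_s^2\Big)\exp\Big(\sum_{s<t}\Delta_s^2\Big).$$
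The first factor has expectation one. The Cauchy–Schwarz inequality gives
$$\mathbb P_\theta(\mathcal A_\theta)^2\le e^{CK}\,\mathbb P_{\theta'}(\mathcal A_\theta).$$
Integrate over $\theta$ and apply Jensen's inequality on the left. On the right, change variables to $\theta'$. This costs a constant factor, since the Jacobian and the prior density are bounded above and below. ∎

### E Proof of Theorem 7

*Step 1: the lower bound.* Suppose that (i) fails. Then, for some $t_0\ge16$, the event that $R_t\le c_*g(t)$ for all $t\ge t_0$ has probability $P_0>0$. The function $g$ is decreasing on this range. Put
$$t_n=16^{(2m+2)n},\qquad\varepsilon_n=8c_*g(t_n),\qquad\mathcal A_n=\{R_t\le c_*g(t)\text{ for }t_0\le t\le t_n\}.$$
For large $n$ we have $\varepsilon_n\le c_*g(t_{n-1})$.

Since $\sum_{t_0\le s<t}g(s)^{2m}\le(m+1)\,t\,g(t)^{2m}$, on $\mathcal A_n$ we have
$$\varepsilon_n^2\sum_{s<t_n}(R_s+\varepsilon_n)^{2m}\le Cc_*^{2m+2}\log\log t_n+o(1).$$
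Choose $c_*$ small, independently of the controller. Lemma 6 then gives $\mathbb P(\Psi_{\varepsilon_n}\mathcal A_n)\ge cP_0^2n^{-1/2}$ for large $n$.

On the shifted event, $R_t\le2c_*g(t)$ for $t_0\le t\le t_{n-1}$, whereas
$$R_{t_n}\ge\varepsilon_n/2-c_*g(t_n)=3c_*g(t_n).$$
The shifted events are therefore disjoint for large $n$. Their probabilities have an infinite sum, which is a contradiction.

*Step 2: a pathwise bound for Controller B.* Let $\rho_n,\varepsilon_n,\eta_n$ be positive sequences tending to zero such that, for large $n$,
$$\varepsilon_n\le c_0\rho_n^{\max(m,2)},\qquad\varepsilon_n\rho_n^{-m}\le\eta_n\le2\eta_{n+1}. \tag{16}$$
Call epoch $n$ *good* if every averaged noise on its tour has modulus at most $\varepsilon_n/2$. In a good epoch, $|M_\theta-M_{\theta_{n+1}}|\le\varepsilon_n$ at the tour points. Uniformly in $\theta$,
$$\mathbb P_\theta(\text{epoch }n\text{ is not good})\le C\exp\big(-L_n\varepsilon_n^2/(8\sigma^2)\big). \tag{17}$$

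Put $d_n=|y_n-p|$, and call epoch $n$ *settled* if it is local and $d_n\le c_0/2$. For a good epoch with large index the following hold.

- If it is global, Lemma 3(iv) shows that the next epoch is settled.
- If it is local, either the next epoch is global or $|y_{n+1}-y_n|\le c_0$. In the second case Lemma 4 gives $d_{n+1}\le C_0\eta_n+c_0/4$, so the next epoch is settled.
- If it is settled, Lemma 4 gives $d_{n+1}\le C_0\eta_n+d_n/4$. Hence $|y_{n+1}-y_n|\le c_0$, and the next epoch is settled.

Suppose that all epochs from a large index $n_1$ onwards are good. Then all epochs from $n_1+2$ onwards are settled. Iterating the last inequality gives, for $t$ in epoch $n\ge n_1+3$,
$$R_t\le C\eta_n+C4^{-(n-n_1)}+5\rho_n\mathbf 1\{t\text{ is on the tour}\}. \tag{18}$$

*Step 3: the upper bound.* Take
$$L_n=\lfloor c_12^n\rfloor,\qquad\varepsilon_n=4\sigma\sqrt{\log n/L_n},\qquad\eta_n=\varepsilon_n^{1/(m+1)},\qquad\rho_n=c_0^{-1/2}\eta_n .$$
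Then (16) holds, and the bound in (17) is $Cn^{-2}$. Almost surely, all late epochs are good. Since $\eta_n\asymp\rho_n\asymp g(2^n)$, part (ii) follows from (18). ∎

### F Proof of Theorem 8

*Step 1: proof of (9).* The hypotheses give $1/(2m+2)\le\alpha\le1/3$. The first inequality is strict unless $\ell=2m=2$.

We may assume that the upper limit in (9) is finite. Let $a$ be any larger number. Choose $t_0$ so that $\mathbb ER_s^\ell\le a^\ell s^{-\ell\alpha}$ for $s\ge t_0$, and so that
$$\mathbb P(R_s\le2Ls^{-\beta}\text{ for all }s\ge t_0)\ge3P_0/4.$$
Put $T_t=\sum_{t_0\le s<t}(2Ls^{-\beta})^{2m-\ell}R_s^\ell$. Since $(2m-\ell)\beta+\ell\alpha=1-2\alpha$, we have
$$\mathbb ET_t\le CL^{2m-\ell}a^\ell t^{2\alpha}.$$

Let $K=8/P_0$, and let $\mathcal A$ be the event that
$$R_s\le2Ls^{-\beta}\ \ (t_0\le s\le t),\qquad R_t\le Kat^{-\alpha},\qquad T_t\le K\,\mathbb ET_t .$$
Markov's inequality gives $\mathbb P(\mathcal A)\ge P_0/2$.

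For a constant $K'$ to be chosen, set $\varepsilon=2(K+K')at^{-\alpha}$. On $\mathcal A$,
$$\varepsilon^2\sum_{s<t}(R_s+\varepsilon)^{2m}\le C\varepsilon^2(t_0+T_t+t\varepsilon^{2m})\le C_{K,K'}\,a^{\ell+2}L^{2m-\ell}+o(1).$$
Here $t\varepsilon^{2m+2}\to0$ unless $\ell=2m=2$, in which case it is a constant multiple of $a^4$.

On $\Psi_\varepsilon\mathcal A$ we have $R_t\ge K'at^{-\alpha}$, so this event has probability at most $1/K'$. Apply Lemma 6 and let $t\to\infty$ to obtain
$$1/K'\ge cP_0^2\exp\big(-C_{K,K'}\,a^{\ell+2}L^{2m-\ell}\big).$$
The choice $K'=2/(cP_0^2)$ bounds $a^{\ell+2}L^{2m-\ell}$ below by a positive constant that is independent of $L$ and of the controller. This proves (9).

*Step 2: necessity of (8).* The first inequality follows from Theorem 7(i). If $R_t=O(t^{-\beta})$ almost surely, the hypothesis of (9) holds with $P_0=1/2$ for some finite $L$. Hence $\alpha$ cannot exceed the value that gives equality in the second relation.

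*Step 3: attainability.* Suppose that both inequalities are strict. By increasing the exponents if necessary, we may assume $\alpha>\beta>0$. Use Controller B with
$$\rho_n=2^{-\beta n},\qquad L_n=\big\lceil2^{(1-\ell(\alpha-\beta))n}\big\rceil,\qquad\varepsilon_n=n/\sqrt{L_n},\qquad\eta_n=2^{-\alpha n}.$$
The second inequality in (8) says that $1-\ell(\alpha-\beta)>2\alpha+2m\beta$. Together with $\alpha>\beta$, this gives (16).

By (17), all epochs from $\lfloor n/2\rfloor$ onwards are good except with probability $Ce^{-cn^2}$. Hence (18) gives $R_t=O(t^{-\beta})$ almost surely.

A given time in epoch $n$ is on the tour with probability at most $CL_n2^{-n}$. Applying (18) with $n_1=\lfloor n/2\rfloor$ gives
$$\mathbb ER_t^\ell\le C\big(2^{-\ell\alpha n}+2^{-\ell n}+2^{-\ell\beta n}L_n2^{-n}+e^{-cn^2}\big)\le Ct^{-\ell\alpha}.\qquad∎$$

## References

[1] Y. Tan, J. Yang, W.-H. Chen and S. Li. Multi-step dual control for exploration and exploitation in autonomous search with convergence guarantee. arXiv:2203.06440, 2022.

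[2] W.-H. Chen, C. Rhodes and C. Liu. Dual control for exploitation and exploration (DCEE) in autonomous search. *Automatica* 133, 2021.

[3] Z. Li, W.-H. Chen and J. Yang. Concurrent active learning in autonomous airborne source search: dual control for exploration and exploitation. *IEEE Transactions on Automatic Control* 68, 2023.

[4] R. A. Heinonen, L. Biferale, A. Celani and M. Vergassola. Exploring Bayesian olfactory search in realistic turbulent flows. arXiv:2502.21258, 2025.

[5] M. Vergassola, E. Villermaux and B. I. Shraiman. 'Infotaxis' as a strategy for searching without gradients. *Nature* 445, 2007.

[6] T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Advances in Applied Mathematics* 3, 1982.

[7] T. Kaji, M. Kandori and Y. Yamamoto. Persistent misperception with correctly specified models, Part II: Rational under-learning. arXiv:2611.39027, 2026.

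[8] J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research* 60, 2012.

[9] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *Conference on Learning Theory*, 2013.

[10] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research* 39, 2014.

[11] G. Elfving. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics* 23, 1952.

[12] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[13] J. Kiefer and J. Wolfowitz. Stochastic estimation of the maximum of a regression function. *Annals of Mathematical Statistics* 23, 1952.

[14] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* 35, 1964.

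[15] L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

[16] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* 6, 1955.
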